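\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bias}{\mathsf{b}}
\newcommand{\tail}{\overline F}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Asynchronous LLM Post-Training:\\ Tight Delay Dependence of Group-Mass Capping}
\author{Claude}
\date{Autonomous unpublished manuscript}

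\begin{document}
\maketitle

\begin{abstract}
Group-mass capping (GMC-GRPO) corrects stale rollouts in asynchronous reinforcement learning for language models. \citet{he2026} bound its average squared gradient after $N$ updates by $O(N^{-1/2}+(\overline\tau_4/N^4)^{1/5})$, where $\overline\tau_4$ is the fourth moment of the delay. We determine the worst-case delay dependence of the same algorithm. For step size $\eta$ and at most $M$ mini-batches in flight, the delay penalty is of order $a\,\tail(c/(\eta a^2))$, where $a=\min\{1,\eta M\}$, $\tail$ is the tail of the delay distribution, and $c$ is a constant. For delays at most $\tau$, this improves the tuned delay term from $(\tau/N)^{4/5}$ to $\tau/N$. For unrestricted delays it improves $(M/N)^{1/3}$ to $(M/N)^{4/5}$. The bound needs neither token coverage nor delay regularity, and it removes the factor $\eps^{-2}$ previously incurred by a ratio threshold $1+\eps$ close to one. A matching lower bound, valid for every tail bound and every $M$, shows that no constant step size improves these exponents. Under coverage, we also prove convergence when delays depend on the sampled responses, and recover the $\tau/N$ term for evenly launched rollouts whose latency is determined by their length.
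\end{abstract}

\section{Introduction}

Reinforcement learning (RL) with GRPO-style updates \citep{shao2024} is a standard way to post-train large language models (LLMs). Generating responses is slow, so many systems let rollout workers run while the learner keeps updating \citep{noukhovitch2025,fu2026}. The learner then trains on responses produced by older policies. Importance weights remove the resulting bias at the price of a large variance, and capping the weights brings some of the bias back.

\citet{he2026} made this tradeoff quantitative. Their method, GMC-GRPO, scales down a group of responses whenever the group's mean importance ratio exceeds $1+\eps$. Their main theorem states that, with step size $\eta$,
\begin{equation}\label{eq:old}
\cR_N:=\frac1N\sum_{n=0}^{N-1}\E\norm{\nabla J(\theta_n)}^2
=O\left(\frac1{\eta N}+(1+\eps)\eta+\frac{(1+\eps)^3}{\log^2(1+2\eps)}\,\eta^4\overline\tau_4\right).
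\end{equation}
This leaves three gaps. For a fixed delay $\tau$, the tuned delay term $(\tau/N)^{4/5}$ is worse than the $\tau/N$ of delayed stochastic gradient descent (SGD). A handful of stragglers can dominate $\overline\tau_4$ even when almost all rollouts are fresh. Finally, as the authors point out, the theorem excludes delays that depend on response length. We therefore ask:

\medskip
\noindent\textit{Which features of the delays actually determine the convergence rate of GMC-GRPO?}
\medskip

In the sampling model of \citet{he2026}, the answer is the tail of the delay distribution together with the number of rollouts in flight. All of our results concern the unmodified algorithm and the same criterion $\cR_N$.

\begin{itemize}[leftmargin=5mm,itemsep=2pt]
\item \textbf{A sharper bound under fewer assumptions.} Theorem~\ref{thm:upper} replaces the last term of \eqref{eq:old} by a tail probability, discounted when few rollouts are in flight. Table~\ref{tab:rates} lists the resulting rates. The theorem drops the coverage and delay-regularity assumptions and holds for every $\eps\ge0$. It implies \eqref{eq:old} with the threshold factor removed from the delay term, and with that term's dependence on the response length $T$ reduced from $T^3$ to $T$.

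\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} matches the upper bound, up to constants, for every tail bound, every concurrency, and every step size below $c/\log^4N$. Larger steps cannot give a polynomial rate. Hence all exponents in Table~\ref{tab:rates} are exact for GMC-GRPO.

\item \textbf{Response-dependent delays.} Theorem~\ref{thm:length} allows the order of arrival to depend on the responses. With at most $M$ mini-batches outstanding, any order gives a delay term $(M/N)^{2/3}$. Even launches and a fixed latency rule bounded by $\tau$ give $\tau/N$.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Delay term after tuning $\eta$. Every rate has an additional $N^{-1/2}$. The middle column uses the better of the second- and fourth-moment bounds of \citet[Theorem~3]{he2026}.}
\label{tab:rates}
\medskip
\begin{tabular}{lll}
\toprule
Delays & \citet{he2026} & This paper (tight)\\
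\midrule
At most $\tau$ & $(\tau/N)^{4/5}$ & $\tau/N$\\
Concurrency at most $M$ & $(M/N)^{1/3}$ & $(M/N)^{4/5}$\\
Both, with $M\le\tau$ & $\min\{(M\tau/N^2)^{1/3},(M\tau^3/N^4)^{1/5}\}$ & $\min\{(M^2\tau)^{1/3}/N,(M/N)^{4/5}\}$\\
$p$th moment at most $\mu$ & $(\mu/N^p)^{1/(p+1)}$ for $p\in\{2,4\}$ & $(\mu/N^p)^{1/(p+1)}$ for all $p>0$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Related Work.}
The algorithm, the sampling model and several basic estimates come from \citet{he2026}, who build on \citet{pang2025}. For ordinary delayed SGD, the additive term $\tau/N$ is due to \citet{arjevani2020} and \citet{stich2020}. We borrow from \citet{koloskova2023} the idea of analyzing correlated errors over blocks of about $1/\eta$ iterations. Appendix~\ref{app:related} gives a fuller account.

\section{Preliminaries}

\subsection{RL Post-Training with Group-Mass Capping}

A policy $\pi_\theta(y\mid x)=\prod_{t=1}^T\pi_\theta(y_t\mid x,y_{<t})$, with $\theta\in\mathbb R^d$, maps a prompt $x\sim\mathcal D$ to a response $y\in\cA^T$, where $2\le|\cA|<\infty$. Rewards satisfy $r(x,y)\in[0,R]$. Put $J_x(\theta)=\E_{y\sim\pi_\theta(\cdot\mid x)}r(x,y)$, $J=\E_xJ_x$ and $J^\star=\sup J$. The initial point $\theta_0$ is fixed, and $\Delta=J^\star-J(\theta_0)\le R$. All norms are Euclidean.

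A \emph{group} consists of a prompt $x$ and $G\ge2$ responses $y^1,\dots,y^G$ generated by a behavior policy $\pi_{\theta'}$. At the current parameter $\theta$, let
\[
\rho_i=\frac{\pi_\theta(y^i\mid x)}{\pi_{\theta'}(y^i\mid x)},\qquad
\overline\rho=\frac1G\sum_i\rho_i,\qquad
\widehat A_i=r(x,y^i)-\frac1{G-1}\sum_{l\ne i}r(x,y^l).
\]
For a threshold parameter $\eps\ge0$, the group's GMC estimator is
\begin{equation}\label{eq:U}
U=\frac\alpha G\sum_{i=1}^G\rho_i\widehat A_i\nabla\log\pi_\theta(y^i\mid x),
\qquad \alpha=\min\left\{1,\frac{1+\eps}{\overline\rho}\right\}.
\end{equation}
At iteration $n$, GMC-GRPO evaluates \eqref{eq:U} at $\theta_n$ on $B$ groups and sets
\begin{equation}\label{eq:update}
\theta_{n+1}=\theta_n+\gamma v_n,\qquad v_n=\frac1B\sum_{b=1}^BU_{n,b},\qquad\gamma=\frac\eta T.
\end{equation}

\begin{assumption}[Lipschitz score]\label{as:lip}
For every token and context, $\theta\mapsto\nabla\log\pi_\theta(y_t\mid x,y_{<t})$ is $L$-Lipschitz on $\mathbb R^d$.
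\end{assumption}

We use three constants throughout:
\[
\sigma^2=2TLR^2\log|\cA|,\qquad
\beta=TRL(2\log|\cA|+1),\qquad
\lambda=\frac{\beta}{2\sigma\sqrt{TL}}\sqrt{\log\bigl(1+G(1+\eps)\bigr)}.
\]
Under Assumption~\ref{as:lip}, $\norm{\nabla J}\le\sigma$ and $\nabla J$ is $\beta$-Lipschitz (Lemma~\ref{lem:known}). Also $\lambda\ge1$, because $\beta\ge2\sigma\sqrt{TL}$ by the AM--GM inequality and $\log3>1$.

\subsection{Asynchronous Sampling, Delay Tails and Concurrency}

Group $b$ of iteration $n$ has prompt $x_n^{(b)}$ and delay $\tau_n^{(b)}\in\{0,\dots,n\}$, so its behavior parameter is $\theta_{n-\tau_n^{(b)}}$. Let $(\cF_n)$ be a filtration such that $\cF_n$ contains all mini-batches consumed before iteration $n$. Let $\cH_n$ be generated by $\cF_n$ and the prompts and delays of iteration $n$.

\begin{assumption}[Sampling]\label{as:sample}
Given $\cH_n$, the responses of each group of iteration $n$ are i.i.d.\ from that group's behavior policy. Moreover, $\E[B^{-1}\sum_b\nabla J_{x_n^{(b)}}(\theta_n)\mid\cF_n]=\nabla J(\theta_n)$.
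\end{assumption}

By Lemma~\ref{lem:known}(d), this is the sampling part of Assumption~3 of \citet{he2026}. We omit their delay-regularity condition, so delays may depend on the learner's past trajectory as well as on the prompts. We set $B_\star=B$ if the $B$ groups of each iteration, including their delays, are independent given $\cF_n$, and $B_\star=1$ otherwise.

\begin{definition}[Tail and concurrency]
The delay tail and the delay moments are
\[
\tail(t)=\frac1{NB}\sum_{n<N}\sum_{b\le B}\Pr\bigl(\tau_n^{(b)}>t\bigr),
\qquad
\overline\tau_p=\frac1{NB}\sum_{n<N}\sum_{b\le B}\E\bigl[(\tau_n^{(b)})^p\bigr].
\]
Group $(n,b)$ is \emph{in flight} at an integer time $t$ if $n-\tau_n^{(b)}<t\le n$. The \emph{concurrency} is at most $M\in\{1,2,\dots\}\cup\{\infty\}$ if, almost surely, at most $MB$ groups are in flight at every time.
\end{definition}

The choice $M=\infty$ imposes nothing. A group is in flight at exactly $\tau_n^{(b)}$ times, so
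\begin{equation}\label{eq:little}
\overline\tau_1\le M\qquad\text{and}\qquad\tail(t)\le M/t.
\end{equation}

\section{Accumulated Error and the Bias of Group-Mass Capping}

The proof of \eqref{eq:old} charges every iteration for its squared bias. However, an isolated biased update moves the iterate by only $O(\eta)$. What matters is the error accumulated over about $1/\eta$ consecutive updates, and the following deterministic lemma makes this precise.

Fix an integer $h\ge1$ and put $K=\lceil N/h\rceil$. For $0\le k<K$, \emph{block} $k$ consists of the iterations $n<N$ with $\lfloor n/h\rfloor=k$. Write $e_n=v_n-\nabla J(\theta_n)$. With maxima over $kh\le m\le\min\{(k+1)h,N\}$, define
\[
\cE_k=\frac1h\max_m\Bigl\|\sum_{n=kh}^{m-1}e_n\Bigr\|,\qquad
\omega_k=\frac1{\gamma h}\max_m\norm{\theta_m-\theta_{kh}},\qquad
Q=\frac\Delta{\gamma h}+\sum_{k<K}\cE_k^2 .
\]

\begin{lemma}[Block ascent]\label{lem:block}
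Suppose that Assumption~\ref{as:lip} holds and $\gamma\beta h\le1/8$. For any vectors $v_n$, the iterates $\theta_{n+1}=\theta_n+\gamma v_n$ satisfy
\[
\frac1h\sum_{n<N}\norm{\nabla J(\theta_n)}^2\le8Q
\qquad\text{and}\qquad
\sum_{k<K}\omega_k^2\le8Q.
\]
\end{lemma}

The second inequality lets us absorb any error that is a small multiple of the learner's own movement. The next proposition shows that the capping bias has this form, uniformly in the threshold. Both results are proved in Appendix~\ref{app:prelim}.

\begin{proposition}[Bias of group-mass capping]\label{prop:bias}
Suppose that Assumption~\ref{as:lip} holds. Fix $x,\theta,\theta'$, let the responses be i.i.d.\ from $\pi_{\theta'}(\cdot\mid x)$, and put $\bias=\E U-\nabla J_x(\theta)$. For every $\eps\ge0$,
\[
\E\norm U^2\le(1+\eps)\sigma^2,
\qquad
\norm\bias\le\min\left\{\sigma,\ \frac\beta{2\lambda}\norm{\theta-\theta'}\right\}.
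\]
\end{proposition}

\section{Convergence Analysis}

\subsection{Convergence Guarantees for GMC-GRPO}

\begin{theorem}[Convergence of asynchronous GMC-GRPO]\label{thm:upper}
Suppose that Assumptions~\ref{as:lip} and~\ref{as:sample} hold and that the concurrency is at most $M\le\infty$. Let $\eps\ge0$, $N\ge1$ and $0<\eta\le T/(32\beta)$. Put
\[
h=\left\lfloor\frac T{32\beta\eta}\right\rfloor,\qquad a=\min\left\{1,\frac Mh\right\}.
\]
Then
\begin{equation}\label{eq:main}
\cR_N\le\frac{16T\Delta}{\eta N}+\frac{256(2+\eps)\sigma^2}{B_\star h}+64\sigma^2\,a\,\tail\!\left(\frac{\lambda h}{a^2}\right).
\end{equation}
\end{theorem}

The middle term is of order $\eta$. Nothing is lost by the restriction on $\eta$, since for larger steps $\cR_N\le\sigma^2=O(\eta)$. Below, $O(\cdot)$ treats $T,L,R,|\cA|$ and $\eps$ as fixed.

\begin{corollary}[Tuned rates]\label{cor:rates}
Under Assumptions~\ref{as:lip} and~\ref{as:sample}, a suitable constant step size gives $\cR_N=O(N^{-1/2}+\Xi)$, where
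\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Xi=\tau/N$ if all delays are at most $\tau$;
\item $\Xi=(M/N)^{4/5}$ if the concurrency is at most $M$;
\item $\Xi=\min\{(M^2\tau)^{1/3}/N,\ (M/N)^{4/5}\}$ if both conditions hold and $M\le\tau$;
\item $\Xi=(\mu/N^p)^{1/(p+1)}$ if $\overline\tau_p\le\mu$ for some $p>0$.
\end{enumerate}
\end{corollary}

\begin{remark}[Delay tolerance]
For a fixed delay, \eqref{eq:old} preserves the rate $N^{-1/2}$ up to $\tau\asymp N^{3/8}$. Case (i) extends this to $\tau\asymp N^{1/2}$. Case (ii) preserves the rate with no bound on individual delays, provided $M=O(N^{3/8})$. Convergence itself needs no moments: it suffices that $\tail(h_N)\to0$ for some $h_N=o(N)$.
\end{remark}

\begin{remark}[Comparison with the fourth-moment bound]
Since $a\le1$ and $h\ge T/(64\beta\eta)$, Markov's inequality bounds the last term of \eqref{eq:main} by an absolute constant times
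\[
\frac{TL^5R^6\log^3|\cA|}{\log^2(1+G(1+\eps))}\,\eta^4\overline\tau_4 .
\]
The corresponding term in \citet[Theorem~3]{he2026} is
\[
\frac{128(1+\eps)^3\,T^3L^5R^6\log|\cA|\,\log^2\mathcal C}{\log^2(1+2\eps)}\,\eta^4\overline\tau_4 ,
\]
where $\mathcal C\ge|\cA|$ is their coverage constant. The first two terms of \eqref{eq:main} are at most of the same order as theirs. Thus Theorem~\ref{thm:upper} implies \eqref{eq:old} up to an absolute constant, which we have not optimized. It also saves a factor $T^2$ in the delay term, and that term stays bounded as $\eps\to0$. Larger groups help through $\lambda$, with no local-overlap condition.
\end{remark}

\subsection{Proof Outline and the Role of Concurrency}

We bound $\cE_k$ and apply Lemma~\ref{lem:block}. Sampling noise is a martingale and contributes $O(1/h)$ to $\E\cE_k^2$. A group launched and consumed in the same block has bias at most a small multiple of $\omega_k$, which is absorbed.

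Every other group is in flight at a block boundary, and concurrency helps twice. First, such groups make up at most a fraction $a$ of a full block. Second, the movement within any one block affects at most $2MB$ of them. When $a<1$, these two counts show that groups with delay at most $H\ge h$ contribute a small multiple of $a^2(H/h)\sum_k\omega_k^2$ to $Q$. This is absorbed as long as $H\lesssim h/a^2$. Each remaining group has bias at most $\sigma$, and the first count gives their total contribution the factor $a$. Appendix~\ref{app:upper} contains the proof.

\subsection{A Matching Lower Bound}

Let $\Phi:[0,\infty)\to[0,1]$ be nonincreasing, and consider all delay processes with $\tail\le\Phi$ and concurrency at most $M$. With $a_\eta=\min\{1,\eta M\}$, define
\[
\Psi_C(\eta)=\min\left\{1,\ \frac1{\eta N}+\eta+\min\left\{a_\eta^4,\ a_\eta\,\Phi\!\left(\frac C{\eta a_\eta^2}\right)\right\}\right\}.
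\]
By \eqref{eq:little}, $a\tail(h/a^2)\le a^4$. Since $h\asymp1/\eta$ and $a\asymp a_\eta$, Theorem~\ref{thm:upper} and the bound $\cR_N\le\sigma^2$ give $\cR_N=O(\Psi_{c'}(\eta))$ for some constant $c'>0$. The converse holds with different constants.

\begin{theorem}[Lower bound for GMC-GRPO]\label{thm:lower}
Fix $B\ge1$, $G\ge2$ and $\eps\ge0$. There are $L,c,C>0$, depending only on $(B,G,\eps)$, with the following property. For every $N\ge2$, $M$, $\Phi$ and $\eta>0$, there are a problem with $d=T=R=1$ and $|\cA|=2$ and a deterministic delay schedule such that Assumptions~\ref{as:lip} and~\ref{as:sample} hold, $\tail\le\Phi$, the concurrency is at most $M$, and
\[
\cR_N\ge
\begin{cases}
c\,\Psi_C(\eta)&\text{if }\eta\le c/\log^4N,\\
c\min\{1,\eta\}&\text{otherwise.}
\end{cases}
\]
\end{theorem}

These problems also satisfy the delay-regularity and coverage assumptions of \citet{he2026}, with a coverage constant depending only on $(G,\eps)$. Restoring those assumptions therefore cannot improve the rates.

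\begin{corollary}[Exact exponents]\label{cor:tight}
In each case of Corollary~\ref{cor:rates}, and for every $\eta>0$, some problem and schedule satisfying the hypothesis of that case have $\cR_N=\Omega(\min\{\log^{-4}N,\ N^{-1/2}+\Xi\})$.
\end{corollary}

The hard objective is periodic. It rises with slope of order $a_\eta^2$ over most of a period and then falls over a stretch of width of order $a_\eta$. Fresh rollouts carry the iterate up to the local maximum. A burst of stale groups then arrives. Capping suppresses one of two prompts whose gradients normally almost cancel, and the other prompt pushes the iterate down the far side. The climb then starts again. Appendix~\ref{app:lower} gives the construction.

\begin{remark}[Comparison with asynchronous SGD]
With $M$ workers and arbitrary delays, asynchronous SGD has delay term $M/N$ under delay-adaptive steps \citep{koloskova2022,mishchenko2022}, and \citet{zhu2026} show that a constant step does as well. Corollary~\ref{cor:tight} shows that the exact term for constant-step GMC-GRPO is the larger $(M/N)^{4/5}$. A stale SGD update has a small mean whenever the old gradient was small. A capped update can have a mean of order one even when both the old and the current gradients are nearly zero.
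\end{remark}

\subsection{Response-Dependent Delays}

If long responses arrive late, conditioning on the delay changes the law of the responses, and Assumption~\ref{as:sample} fails. We replace it by a condition imposed at launch time.

Fix a divisor $\nu$ of $B$. A \emph{job} consists of $B/\nu$ groups, and each iteration consumes $\nu$ jobs. Thus $\nu=B$ models groups that return individually, and $\nu=1$ models mini-batches that return as a whole. Number the jobs $j=0,1,\dots$ in launch order. Job $j$ has content $\zeta_j$, is generated under $\vartheta_j=\theta_{s_j}$, and is consumed once, at iteration $n_j\ge s_j$. Let $\mathsf P_\theta$ be the law of $B/\nu$ independent groups with prompts from $\mathcal D$ and responses i.i.d.\ from $\pi_\theta$.

\begin{assumption}[Lossless pipeline]\label{as:launch}
There is a filtration $(\cG_j)$ such that $\vartheta_j$ is $\cG_j$-measurable, $\zeta_j$ is $\cG_{j+1}$-measurable, and $\zeta_j\sim\mathsf P_{\vartheta_j}$ given $\cG_j$. For an integer $M\ge1$, every job satisfies $j<\nu(s_j+M)$.
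\end{assumption}

The last condition says that launches never run more than $M$ mini-batches ahead of the learner.

\begin{assumption}[Coverage]\label{as:cover}
Every token has probability at least $1/\mathcal C$, in every context, under every iterate.
\end{assumption}

We say that the pipeline has a \emph{fixed latency rule bounded by $\tau$} if the following also holds. Job $j$ has a $\cG_{j+1}$-measurable latency $\ell_j\in[0,\tau]$, whose law given $(\cG_j,\zeta_j)$ is a fixed kernel evaluated at $\zeta_j$. Jobs are consumed in increasing order of $t_j=j/\nu+\ell_j$, with ties broken by index. For example, $\ell_j$ may be any bounded function of the response lengths. If $\tau$ is an integer, updates are immediate, and job $j$ starts at time $j/\nu$ from the latest policy, then Assumption~\ref{as:launch} holds with $M=\tau+1$. This is an evenly spaced version of the simulator of \citet{he2026}.

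\begin{theorem}[Convergence with response-dependent delays]\label{thm:length}
Suppose that Assumptions~\ref{as:lip}, \ref{as:launch} and~\ref{as:cover} hold. There is a constant $C$, bounded by a polynomial in $T,L,R,B,G,\eps$ and $\log\mathcal C$, such that the following statements hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For any order of consumption and any $\eta>0$, $\ \cR_N\le C\bigl(\frac1{\eta N}+\eta+\eta^2M^2\bigr)$.
\item Under a fixed latency rule bounded by $\tau$, if $\eta\le\frac1{C(\tau+M)}$, then $\cR_N\le C\bigl(\frac1{\eta N}+\eta\bigr)$.
\end{enumerate}
After tuning $\eta$, the rates are $O(N^{-1/2}+(M/N)^{2/3})$ and $O(N^{-1/2}+(\tau+M)/N)$, respectively.
\end{theorem}

In part (b), the slow jobs that leave a block unfinished are balanced on average by slow jobs arriving from earlier blocks. Appendix~\ref{app:length} proves this by a coupling argument.

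\section{Conclusions and Limitations}

The worst-case delay penalty of GMC-GRPO is determined by the delay tail and the concurrency. Bounded delays cost $\tau/N$, as they do for SGD, and this remains true under a fixed length-dependent latency rule.

Our lower bound applies to constant-step GMC-GRPO and the criterion $\cR_N$. It does not constrain other algorithms or output rules, and it does not establish optimal dependence on $T$, $B$, $G$ or $\eps$. If nothing but $\overline\tau_4$ is known, it shows that the exponent of \citet{he2026} is already the best possible for this algorithm. We prove no matching lower bound for Theorem~\ref{thm:length}, and we report no experiments.

\appendix

\section{Related Work}\label{app:related}

\textbf{Policy Optimization with Stale Rollouts.}
\citet{song2026} study vanilla GRPO with synchronization every $S$ updates. They prove a local $O(S\eta)$ bound on the staleness bias and observe a stability boundary at roughly constant $S\eta$. Theorems~\ref{thm:upper} and~\ref{thm:lower} with $M=\infty$ establish a worst-case boundary of the same form, $\eta\tau\asymp1$, for GMC-GRPO. \citet{su2026} analyze clipped PPO with a learned critic under bounded delays. Variance-reduced estimators improve the $N^{-1/2}$ term of policy gradient \citep{paczolay2026,cesani2026}, but they change the algorithm. The use of the chi-square divergence to control importance weights is classical; see \citet{metelli2018}.

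\medskip\noindent\textbf{Optimization under Arbitrary Delays.}
For variants of SGD, known rates depend on the average delay \citep{cohen2021}, on concurrency \citep{koloskova2022,mishchenko2022,zhu2026}, or on delay quantiles \citep{attia2024}. In those works a stale update is an unbiased gradient at an old iterate. A GMC update depends on both the old and the current iterate and is in general unbiased at neither, so their results do not apply here.

\medskip\noindent\textbf{Data-Dependent Delays.}
\citet{dahan2026} and \citet{jiang2026} handle data-dependent delays with momentum weights tied to the launch index. Theorem~\ref{thm:length} uses no such weights. Its first part compares arrival order with launch order, as in perturbed-iterate analyses \citep{mania2017,mishchenko2022}.

\section{Technical Preliminaries}\label{app:prelim}

We import the following facts from \citet[Lemmas~2--4 and the proof of Proposition~3]{he2026}.

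\begin{lemma}\label{lem:known}
Under Assumption~\ref{as:lip}, the following hold for all $x,\theta,\theta'$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E_{y\sim\pi_\theta(\cdot\mid x)}\norm{\nabla\log\pi_\theta(y\mid x)}^2\le2TL\log|\cA|$. In particular, $\norm{\nabla J_x(\theta)}\le\sigma$.
\item $\nabla J$ is $\beta$-Lipschitz.
\item $D_{\mathrm{KL}}(\pi_\theta(\cdot\mid x)\,\|\,\pi_{\theta'}(\cdot\mid x))\le TL\norm{\theta-\theta'}^2/2$.
\item If the responses are i.i.d.\ from $\pi_{\theta'}(\cdot\mid x)$, then \eqref{eq:U} with $\alpha$ replaced by $1$ has mean $\nabla J_x(\theta)$.
\item If all token probabilities at $\theta$ are at least $1/\mathcal C$, then $\norm{\nabla\log\pi_\theta(y\mid x)}\le T\sqrt{2L\log\mathcal C}$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Put $\kappa=\gamma\beta h\le1/8$, $g_k=\nabla J(\theta_{kh})$ and $d_k=\norm{g_k}$. For $n$ in block $k$, smoothness gives $\norm{\nabla J(\theta_n)-g_k}\le\kappa\omega_k$. The identity
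\begin{equation}\label{eq:displace}
\theta_m-\theta_{kh}=\gamma(m-kh)g_k+\gamma\sum_{n=kh}^{m-1}\bigl(\nabla J(\theta_n)-g_k\bigr)+\gamma\sum_{n=kh}^{m-1}e_n
\end{equation}
therefore yields $\omega_k\le d_k+\kappa\omega_k+\cE_k$. Hence, for $n$ in block $k$,
\begin{equation}\label{eq:osc}
\omega_k\le\tfrac87(d_k+\cE_k),\qquad
\norm{\nabla J(\theta_n)}\le d_k+\kappa\omega_k\le\tfrac87(d_k+\cE_k).
\end{equation}

Let $k<K-1$, so that block $k$ has $h$ iterations. By \eqref{eq:displace}, $\theta_{(k+1)h}=\theta_{kh}+\gamma h(g_k+z_k)$ with $\norm{z_k}\le\kappa\omega_k+\cE_k\le(d_k+8\cE_k)/7$. Cauchy--Schwarz gives $\norm{z_k}^2\le\frac9{49}(d_k^2+8\cE_k^2)$. Since $\gamma h\beta\le1$,
\begin{align*}
J(\theta_{(k+1)h})-J(\theta_{kh})
&\ge\gamma h\langle g_k,g_k+z_k\rangle-\frac{\gamma h}2\norm{g_k+z_k}^2\\
&=\frac{\gamma h}2\bigl(d_k^2-\norm{z_k}^2\bigr)
\ge\frac{\gamma h}2\Bigl(\frac{40}{49}d_k^2-\frac{72}{49}\cE_k^2\Bigr).
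\end{align*}
For $k=K-1$, the same lower bound holds for $J^\star-J(\theta_{kh})$, because smoothness gives $J^\star-J(\theta_{kh})\ge d_k^2/(2\beta)\ge\gamma hd_k^2/2$. Summing over $k$, we obtain
\[
\sum_kd_k^2\le\frac{49}{20}\,\frac\Delta{\gamma h}+\frac95\sum_k\cE_k^2,
\qquad\text{so}\qquad
\sum_k(d_k^2+\cE_k^2)\le3Q .
\]
Both claims now follow from \eqref{eq:osc} and $2\cdot\frac{64}{49}\cdot3<8$.
\end{proof}

The triangle inequality also shows that, whenever the iterations $n$ and $n'$ both lie in blocks $k',\dots,k$,
\begin{equation}\label{eq:distance}
\norm{\theta_n-\theta_{n'}}\le2\gamma h\sum_{l=k'}^k\omega_l .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Write $S_i=\widehat A_i\nabla\log\pi_\theta(y^i\mid x)$. Since $|\widehat A_i|\le R$, a change of measure and Lemma~\ref{lem:known}(a) give $\E[\frac1G\sum_i\rho_i\norm{S_i}^2]\le\sigma^2$. As in \citet{he2026}, Cauchy--Schwarz gives $\norm U^2\le\alpha^2\overline\rho\cdot\frac1G\sum_i\rho_i\norm{S_i}^2$. The first claim follows because $\alpha^2\overline\rho\le1+\eps$.

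By Lemma~\ref{lem:known}(d), $\bias=-\E[\frac1G\sum_i(1-\alpha)\rho_iS_i]$. Apply Cauchy--Schwarz jointly over the expectation and the sum, with weights $\rho_i/G$:
\[
\norm\bias^2\le\sigma^2\,\E\bigl[(1-\alpha)^2\overline\rho\bigr],
\qquad
(1-\alpha)^2\overline\rho=\frac{(\overline\rho-1-\eps)_+^2}{\overline\rho}
\le\min\left\{\overline\rho,\ \frac{(\overline\rho-1)^2}{1+\eps}\right\}.
\]
The ratios are i.i.d.\ with mean one. With $G'=G(1+\eps)$, it follows that
\[
\norm\bias^2\le\sigma^2\min\bigl\{1,(\E\rho_1^2-1)/G'\bigr\}.
\]

Put $z=TL\norm{\theta-\theta'}^2$. The function $\theta\mapsto\log\pi_\theta(y\mid x)$ has a $TL$-Lipschitz gradient. Adding its quadratic lower bounds around $\theta$, evaluated at $\theta'$ and at $2\theta-\theta'$, gives
\[
2\log\pi_\theta(y\mid x)\le\log\pi_{\theta'}(y\mid x)+\log\pi_{2\theta-\theta'}(y\mid x)+z .
\]
Therefore $\E\rho_1^2=\sum_y\pi_\theta(y\mid x)^2/\pi_{\theta'}(y\mid x)\le e^z\sum_y\pi_{2\theta-\theta'}(y\mid x)=e^z$. Finally,
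\[
\min\{1,(e^z-1)/G'\}\le z/\log(1+G').
\]
For $z\le\log(1+G')$ this follows from the convexity of $e^z$, and for larger $z$ the right side exceeds one. The definition of $\lambda$ gives the second claim.
\end{proof}

\section{Convergence Analysis of GMC-GRPO}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use blocks of length $h$. Then $\kappa=\gamma\beta h\le1/32$, so Lemma~\ref{lem:block} applies. Put $H=\lambda h/a^2$, so that $H\ge h$.

\medskip\noindent\emph{Step 1: noise.}
Let $\bias_{n,b}=\E[U_{n,b}\mid\cH_n]-\nabla J_{x_n^{(b)}}(\theta_n)$ and $W_{n,b}=U_{n,b}-\bias_{n,b}$. Then
\[
e_n=\xi_n+\frac1B\sum_b\bias_{n,b},\qquad\xi_n:=\frac1B\sum_bW_{n,b}-\nabla J(\theta_n).
\]
Assumption~\ref{as:sample} gives $\E[\xi_n\mid\cF_n]=0$, and $\xi_n$ is $\cF_{n+1}$-measurable. Given $\cH_n$, the vector $W_{n,b}$ has a mean of norm at most $\sigma$ and, by Proposition~\ref{prop:bias}, variance at most $(1+\eps)\sigma^2$. Each $W_{n,b}$ is a function of $\theta_0,\dots,\theta_n$ and of group $b$ and its delay. Hence $\E\norm{\xi_n}^2\le(2+\eps)\sigma^2/B_\star$, by convexity if $B_\star=1$ and by conditional independence otherwise.

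Define $\mathsf N_k$ like $\cE_k$, with $\xi_n$ in place of $e_n$. Doob's $L^2$ inequality gives
\begin{equation}\label{eq:noise}
\sum_k\E\mathsf N_k^2\le\frac{4N(2+\eps)\sigma^2}{B_\star h^2}.
\end{equation}

\noindent\emph{Step 2: three kinds of groups.}
Index the groups by $j=(n,b)$, and give each group the mass $1/(Bh)$. The groups consumed in one block then have total mass at most one. Let $k_j$ be the block containing $n$, and let $k_j'$ be the block containing $n-\tau_n^{(b)}$. Proposition~\ref{prop:bias} and \eqref{eq:distance} give, almost surely,
\begin{equation}\label{eq:groupbias}
\norm{\bias_j}\le\min\Bigl\{\sigma,\ \frac\kappa\lambda\sum_{l=k_j'}^{k_j}\omega_l\Bigr\}.
\end{equation}
Call $j$ \emph{short} if $k_j'=k_j$. Otherwise call it \emph{medium} if its delay is at most $H$, and \emph{long} if its delay exceeds $H$. Let $\mathsf S_k,\mathsf M_k,\mathsf L_k$ be the sums of $\norm{\bias_j}/(Bh)$ over the short, medium and long groups with $k_j=k$. Then
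\begin{equation}\label{eq:split}
\cE_k\le\mathsf N_k+\mathsf S_k+\mathsf M_k+\mathsf L_k,\qquad\mathsf S_k\le\kappa\omega_k .
\end{equation}

Every medium or long group with $k_j=k$ is in flight at time $kh$. These groups therefore have total mass at most $\min\{1,M/h\}=a$. In particular, $\mathsf L_k^2$ is at most $a\sigma^2$ times the mass of the long groups with $k_j=k$. Thus
\begin{equation}\label{eq:long}
\sum_k\E\mathsf L_k^2\le a\sigma^2\,\frac Nh\,\tail(H).
\end{equation}

\noindent\emph{Step 3: medium groups.}
For a medium group, $k_j-k_j'+1\le H/h+2\le D:=3\lambda/a^2$. Apply Cauchy--Schwarz first over groups and then over blocks in \eqref{eq:groupbias}:
\[
\sum_k\mathsf M_k^2\le a\sum_{j\text{ medium}}\frac{\norm{\bias_j}^2}{Bh}
\le\frac{a\kappa^2D}{\lambda^2}\sum_l\mu_l\,\omega_l^2 .
\]
Here $\mu_l$ is the mass of the medium groups with $k_j'\le l\le k_j$.

We bound $\mu_l$ in two ways. Each such group is in flight at time $lh$ if $l>k_j'$, and at time $(l+1)h$ if $l=k_j'$. Hence $\mu_l\le2M/h$. Each such group also satisfies $l\le k_j\le l+D-1$, so $\mu_l\le D$.

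If $a<1$, then $M/h=a$, and the first bound gives $aD\mu_l/\lambda^2\le6/\lambda\le6$. If $a=1$, the second gives $aD\mu_l/\lambda^2\le9$. In both cases,
\begin{equation}\label{eq:medium}
\sum_k\mathsf M_k^2\le9\kappa^2\sum_k\omega_k^2 .
\end{equation}

\noindent\emph{Step 4: absorption.}
By \eqref{eq:split}, \eqref{eq:medium} and Lemma~\ref{lem:block},
\[
Q\le\frac\Delta{\gamma h}+4\sum_k(\mathsf N_k^2+\mathsf L_k^2)+40\kappa^2\sum_k\omega_k^2
\le\frac\Delta{\gamma h}+4\sum_k(\mathsf N_k^2+\mathsf L_k^2)+320\kappa^2Q .
\]
The quantity $Q$ is finite on every sample path, and $320\kappa^2<1/2$. So $Q\le2\Delta/(\gamma h)+8\sum_k(\mathsf N_k^2+\mathsf L_k^2)$. Lemma~\ref{lem:block} also gives $\cR_N\le8h\,\E Q/N$. Substituting \eqref{eq:noise} and \eqref{eq:long} proves \eqref{eq:main}.
\end{proof}

\section{Lower Bounds for GMC-GRPO}\label{app:lower}

This section proves Theorem~\ref{thm:lower}. We construct one problem for each of the three terms of $\Psi_C$, capped at one. Choosing the problem that corresponds to the largest term then gives the theorem. Constants depend only on $(B,G,\eps)$.

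\subsection{Binary Responses}

Take $d=T=1$, $\cA=\{0,1\}$ and $r(x,y)=y$, so that $\gamma=\eta$. Prompts are drawn independently and uniformly from a set of size one or two, and responses are drawn independently from the behavior policy. Delays are deterministic. Assumption~\ref{as:sample} therefore holds.

Write $p_x(\theta)=\pi_\theta(1\mid x)$. In every construction below, $p_x$ is bounded away from $0$ and $1$, and $p_x'$ is bounded and Lipschitz, with bounds depending only on $(G,\eps)$. Thus Assumption~\ref{as:lip} and coverage hold with constants common to all the constructions.

Consider a group containing $Y$ ones. Put $p=p_x(\theta)$ and $q=p_x(\theta')$. A one has ratio $p/q$ and advantage $(G-Y)/(G-1)$. A zero has ratio $(1-p)/(1-q)$ and advantage $-Y/(G-1)$. Substituting in \eqref{eq:U} gives
\begin{equation}\label{eq:binary}
U=\alpha Z\,p_x'(\theta),\qquad
Z=\frac{Y(G-Y)}{G(G-1)q(1-q)},\qquad
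\E Z=1,\qquad0\le Z\le\frac1{2q(1-q)} .
\end{equation}
With zero delay, $\alpha=1$. If $q\in[1/4,3/4]$, then $Z\le8/3$.

\subsection{The Optimization and Noise Terms}

In this subsection all delays are zero, which is admissible for every $M$ and $\Phi$.

\begin{lemma}\label{lem:opt}
For all $\eta$ and $N$, some problem has $\cR_N\ge\frac1{64}\min\{1,1/(\eta N)\}$.
\end{lemma}
\begin{proof}
Let $s=\min\{1,(\eta N)^{-1/2}\}$. Use one prompt with $p(\theta)=\frac12+\frac14\sin(s\theta)$, and start at $\theta_0=0$. By \eqref{eq:binary}, $|v_n|\le s$. Hence $|s\theta_n|\le s^2\eta N\le1$ and $J'(\theta_n)\ge s/8$ for all $n<N$.
\end{proof}

\begin{lemma}\label{lem:noise}
For all $\eta$ and $N$, some problem has $\cR_N=\Omega(\min\{1,\eta\})$.
\end{lemma}
\begin{proof}
First suppose that $\eta\le4\pi BG(G-1)$. Put $s=\min\{1,\eta^{-1/2}\}$ and $\widetilde\eta=s^2\eta\le1$. Use two prompts with $p_\pm(\theta)=\frac12+\frac18(\cos s\theta\pm\sin s\theta)$. Let $\phi_n=s\theta_n$, with $\phi_0=\pi/2$.

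Then $\phi_{n+1}=\phi_n+\widetilde\eta z_n$, where $z_n=v_n/s$. By \eqref{eq:binary}, $|z_n|\le1/2$ and $\E[z_n\mid\cF_n]=-\frac18\sin\phi_n$. The choice of prompts alone contributes conditional variance $\cos^2\phi_n/(64B)$, so $\E[z_n^2\mid\cF_n]\ge1/(64B)$.

Let $\psi_n=\sin^2\phi_n$. The function $\sin^2$ has second derivative $2-4\sin^2$ and third derivative bounded by $4$. Taylor's theorem gives
\begin{align*}
\E[\psi_{n+1}\mid\cF_n]
&\ge\psi_n-\frac{\widetilde\eta}4\psi_n+\widetilde\eta^2(1-2\psi_n)\E[z_n^2\mid\cF_n]-\frac23\widetilde\eta^3\E[|z_n|^3\mid\cF_n]\\
&\ge(1-\widetilde\eta)\psi_n+\frac{\widetilde\eta^2}{96B}.
\end{align*}
Since $\psi_0=1$, induction gives $\E\psi_n\ge\widetilde\eta/(96B)$ for all $n$. Now $J'(\theta_n)^2=s^2\psi_n/64$, $\widetilde\eta=\min\{1,\eta\}$, and $s$ is bounded below by a constant. This proves the claim in the first case.

Now suppose that $\eta>4\pi BG(G-1)$. Choose $A\in[1/8,1/4]$ such that $4\eta A/(BG(G-1))\in2\pi\mathbb Z$. This is possible because the expression ranges over an interval of length more than $2\pi$. Use one prompt with $p(\theta)=\frac12+A\sin\theta$, and start at $\theta_0=0$. At a point of $2\pi\mathbb Z$ we have $q=1/2$ and $p'=A$, so by \eqref{eq:binary} the next step is an integer multiple of $4\eta A/(BG(G-1))$. Thus $\theta_n\in2\pi\mathbb Z$ and $J'(\theta_n)=A\ge1/8$ for all $n$.
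\end{proof}

\subsection{The Delay Term}

It remains to attain $\min\{a_\eta^4,a_\eta\Phi(C/(\eta a_\eta^2))\}$ when $\eta\le c/\log^4N$. By Lemma~\ref{lem:noise}, we may assume that $a_\eta^4\ge\eta$. We take $c$ small enough that $\eta\le1/20$, and set
\[
m=\min\Bigl\{M,\Bigl\lfloor\frac1{20\eta}\Bigr\rfloor\Bigr\},\qquad
w=\frac{\eta m}{100},\qquad
P=\Bigl\lceil\frac1{2\eta w^2}\Bigr\rceil .
\]
These parameters satisfy
\begin{equation}\label{eq:params}
\frac{\eta^{1/4}}{4000}\le\frac{a_\eta}{4000}\le w\le\frac1{2000},\qquad
0.5\le\eta Pw^2\le0.51,\qquad
\frac Pm\ge\frac1{200w^3}\ge1 .
\end{equation}
In particular, $3P\le C/(\eta a_\eta^2)$ for an absolute constant $C$. It therefore suffices to find a problem with
\begin{equation}\label{eq:target}
\cR_N=\Omega\bigl(\min\{w^4,\ w\,\Phi(3P)\}\bigr).
\end{equation}

\noindent\emph{Step 1: the policy.}
Let $f$ be the $1$-periodic function with $f(0)=0$ and
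\[
f'(\theta)=w^2-(w-|\theta|)_+\qquad\text{for }|\theta|\le1/2 .
\]
This derivative integrates to zero over a period, so $f$ is well defined. Moreover, $f'$ is $1$-Lipschitz and $|f|\le2w^2$.

Put $q_0=1/(100G(1+\eps))$. Fix a smooth $1$-periodic function $u:\mathbb R\to[q_0,1/2]$, depending only on $q_0$, such that $u(\theta)=1/4-\theta$ on $[-0.1,0.1]$ and $u=q_0$ on $[1/4,3/4]$. Use two prompts with
\[
p_1=u,\qquad p_2=\tfrac34-u+2f\in[1/5,4/5].
\]
Then $J=3/8+f$. Start at $\theta_0=0.1$.

With zero delay, $\E[v_n\mid\cF_n]=f'(\theta_n)$. Suppose instead that $\theta_n\in[0.9,1.1]$ and that all groups have a behavior parameter in $[1/4,3/4]$.
\begin{itemize}[itemsep=0pt]
\item For prompt $1$, we have $p_1'=-1$, $p\ge0.15$ and $q=q_0$. If $Z>0$, the group contains a one, so $\overline\rho\ge0.15/(Gq_0)$ and $\alpha\le1/15$.
\item For prompt $2$, every ratio is at most $4$, so $\alpha\ge1/4$. Also $p_2'\in[1-2w,1+2w^2]$.
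\end{itemize}
By \eqref{eq:binary}, in this situation
\begin{equation}\label{eq:push}
\frac1{11}\le\frac12\Bigl(\frac{1-2w}4-\frac1{15}\Bigr)\le\E[v_n\mid\cF_n]\le1 .
\end{equation}

\noindent\emph{Step 2: the schedule.}
A \emph{cycle} has $3P+m\le4P$ iterations, which we number from zero. The first $3P$ have zero delay. In the last $m$, every group uses the cycle's iterate $\theta_P$ as its behavior parameter. Run
\[
k=\left\lfloor\min\left\{\frac N{4P},\ \frac{N\Phi(3P)}m\right\}\right\rfloor
\]
consecutive cycles, and use zero delay afterwards.

The concurrency is at most $m\le M$. All delays are below $3P$, so $\tail(t)=0$ for $t\ge3P$. For $t<3P$ we have $\tail(t)\le km/N\le\Phi(3P)\le\Phi(t)$. The schedule is therefore admissible.

If $k=0$, then either $N<4P$ and $w^4\le w^2\le3/(\eta N)$, or $\Phi(3P)<m/N$ and $w\Phi(3P)\le1/(\eta N)$. In both cases Lemma~\ref{lem:opt} gives \eqref{eq:target}. From now on, assume that $k\ge1$.

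\medskip\noindent\emph{Step 3: uniform control of the noise.}
Put $\xi_n=v_n-\E[v_n\mid\cF_n]$. By \eqref{eq:binary}, $|v_n|$ and $|\xi_n|$ are at most a constant $K_0$. By Azuma's inequality and a union bound, with probability at least $1/2$ the following holds for all $0\le n<n'\le N$, where $t=\eta(n'-n)$:
\[
\eta\Bigl|\sum_{i=n}^{n'-1}\xi_i\Bigr|\le K_0\sqrt{2\eta t\log(4N^2)}\le K_0\sqrt{8\eta t\log N}.
\]
By \eqref{eq:params}, $\eta\log N\le c^{1/4}\eta^{3/4}\le c^{1/4}(4000w)^3$. So for small enough $c$, the right side is at most $\sqrt{w^3t}/100$, and each step has length at most $\eta K_0\le w/100$. On this event,
\begin{equation}\label{eq:track}
\Bigl|\theta_{n'}-\theta_n-\eta\sum_{i=n}^{n'-1}\E[v_i\mid\cF_i]\Bigr|\le\frac{w+w^2t}{100}
\qquad\text{for all }0\le n\le n'\le N.
\end{equation}

\noindent\emph{Step 4: the cycle repeats.}
Work on the event of Step 3, and suppose that a cycle starts in $[2w,0.1]$. We show that $J'(\theta_n)=w^2$ during its first $P$ iterations and that it ends in $[1+2w,1.1]$. By periodicity and induction, the same then holds for all $k$ cycles.

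\emph{The climb.} We have $f'=w^2$ on $[w,1-w]$. For $n\le3P$, up to and including the first exit from this interval, \eqref{eq:track} gives
\[
1.99w+0.99w^2\eta n\le\theta_n\le0.1+0.01w+1.01w^2\eta n .
\]
By \eqref{eq:params}, there is no exit up to time $P$, and $\theta_P\in[0.49,0.62]\subset[1/4,3/4]$. The lower bound rules out an exit on the left, and it exceeds $1$ at $n=3P$. Hence the first exit occurs at some $n_1\le3P$, with $\theta_{n_1}\in(1-w,1-0.99w]$.

\emph{The wait.} We claim that $\theta_n\in[1-2w,1]$ for $n_1\le n\le3P$. Suppose not, and let $n'$ be the first violation.

If $\theta_{n'}<1-2w$, take the last $n\in[n_1,n')$ with $\theta_n>1-w$. Then $\theta_{n+1}\ge1-1.01w$, and $f'=w^2$ at $\theta_{n+1},\dots,\theta_{n'-1}$. So \eqref{eq:track} gives $\theta_{n'}\ge1-1.02w$, a contradiction.

If $\theta_{n'}>1$, take the last $n\in[n_1,n')$ with $\theta_n<1-w/2$. Then $\theta_{n+1}\le1-0.49w$, and $f'\le w^2-w/2\le-w^2$ at $\theta_{n+1},\dots,\theta_{n'-1}$. So \eqref{eq:track} gives $\theta_{n'}\le1-0.48w$, again a contradiction.

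\emph{The burst.} The stale iterations start in $[1-2w,1]$. Consider the iterate after $i\le m$ of them, and put $t=\eta i\le100w\le1/20$. If the earlier iterates of the burst lie in $[0.9,1.1]$, then \eqref{eq:push} and \eqref{eq:track} give
\[
1-2.02w+t/11\le\theta_{3P+i}\le1+0.02w+t .
\]
By induction, the whole burst stays in $[0.9,1.1]$. At $i=m$ we have $t=100w$, so $\theta_{3P+m}\in[1+2w,1.1]$, as required.

\medskip\noindent\emph{Step 5: conclusion.}
With probability at least $1/2$, at least $kP$ iterates have $J'(\theta_n)^2=w^4$. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$, \eqref{eq:params} gives
\[
\cR_N\ge\frac{kPw^4}{2N}\ge\frac{w^4}4\min\Bigl\{\frac14,\ \frac Pm\Phi(3P)\Bigr\}
\ge\min\Bigl\{\frac{w^4}{16},\ \frac{w\,\Phi(3P)}{800}\Bigr\}.
\]
This is \eqref{eq:target}. Together with Lemmas~\ref{lem:opt} and~\ref{lem:noise}, it proves Theorem~\ref{thm:lower}. \qed

\section{Convergence Analysis with Response-Dependent Delays}\label{app:length}

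\begin{proof}[Proof of Theorem~\ref{thm:length}]
In this proof, $C$ may change from line to line. It is always bounded by a polynomial in the parameters listed in the theorem.

\medskip\noindent\emph{Step 1: reduction to on-policy estimators.}
Let $V_j$ be the average of the estimators \eqref{eq:U} over the groups of job $j$, evaluated at $\theta_{n_j}$. Then
\[
e_n=\frac1\nu\sum_{j:\,n_j=n}\bigl(V_j-\nabla J(\theta_n)\bigr).
\]
Let $X(\theta,\zeta)$ be the average of $\widehat A_i\nabla\log\pi_\theta(y^i\mid x)$ over all responses in $\zeta$, minus $\nabla J(\theta)$. It has mean zero under $\mathsf P_\theta$ by Lemma~\ref{lem:known}(d), and it is $(RTL+\beta)$-Lipschitz in $\theta$. At every iterate $\theta$, the scores have norm at most $S=T\sqrt{2L\log\mathcal C}$. Hence $\norm{X(\theta,\zeta)}$, $\norm{V_j}$ and $\norm{e_n}$ are all at most $C$.

Consider a group of job $j$, and put $z=(S+\sqrt{TL})\norm{\theta_{n_j}-\vartheta_j}$. If $z\le1/2$, smoothness of $\log\pi_\theta$ gives $|\log\rho_i|\le z$. Then $e^{-z}\le\alpha\le1$, and so $|\alpha\rho_i-1|\le2z$. For every $z$, we have $\frac1G\sum_i|\alpha\rho_i-1|\le2+\eps$. This average is therefore always at most $2(2+\eps)z$. It follows that, for every iterate $\theta$,
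\begin{equation}\label{eq:onpolicy}
\norm{V_j-\nabla J(\theta_{n_j})-X(\theta,\zeta_j)}
\le C\bigl(\norm{\theta_{n_j}-\vartheta_j}+\norm{\theta_{n_j}-\theta}\bigr).
\end{equation}

Use blocks of length $h=\lfloor c_0/\gamma\rfloor$, where $c_0\le\min\{1,1/(8\beta)\}$ is a small constant chosen below. We may assume that $1\le h\le N$. Otherwise $\gamma>c_0$ or $\gamma N<c_0$, and both claims follow from $\cR_N\le\sigma^2$. Thus $K\le2N/h$ and $c_0/2\le\gamma h\le c_0$.

\medskip\noindent\emph{Step 2: part (a).}
The set $A_m=\{j:n_j<m\}$ has $\nu m$ elements. By Assumption~\ref{as:launch}, it is contained in $\{j:j<\nu(m+M)\}$. Its symmetric difference with $\{j:j<\nu m\}$ therefore has at most $2\nu M$ elements. Consequently, $A_m\setminus A_{kh}$ and $\{j:\nu kh\le j<\nu m\}$ differ in at most $4\nu M$ jobs. Also, at most $\nu M$ jobs satisfy $s_j<kh\le n_j$, since these jobs lie in $\{j:j<\nu(kh+M)\}\setminus A_{kh}$.

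For the other jobs consumed in block $k$, use \eqref{eq:onpolicy} with $\theta=\vartheta_j$, together with \eqref{eq:distance}. For the exceptional jobs, use boundedness. This gives
\[
\cE_k\le C\gamma h\,\omega_k+\frac{CM}h+Z_k,\qquad
Z_k:=\frac1{\nu h}\max_m\Bigl\|\sum_{j=\nu kh}^{\nu m-1}X(\vartheta_j,\zeta_j)\Bigr\| .
\]
The summands are bounded martingale differences for $(\cG_j)$, so $\E Z_k^2\le C/h$ by Doob's inequality. By Lemma~\ref{lem:block},
\[
Q\le\frac\Delta{\gamma h}+Cc_0^2Q+\frac{CKM^2}{h^2}+3\sum_kZ_k^2,
\]
where $C$ does not depend on $c_0$. Choose $c_0$ so that $Cc_0^2\le1/2$. Then
\[
\cR_N\le\frac{8h}N\,\E Q\le C\Bigl(\frac1{\gamma N}+\frac1h+\frac{M^2}{h^2}\Bigr),
\]
which proves (a).

\medskip\noindent\emph{Step 3: localization for part (b).}
The step-size condition ensures that $h\ge\tau+M$. A job $i$ precedes job $j$ whenever $i/\nu+\tau<t_j$, and it can do so only if $i/\nu\le t_j$. So job $j$ has between $\nu(t_j-\tau)$ and $\nu t_j$ predecessors, and
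\begin{equation}\label{eq:rank}
n_j\le t_j<n_j+1+\tau .
\end{equation}

Fix a block $k$ with $2\le k\le K-4$. This excludes at most five blocks, for which we use $\cE_k\le C$. By \eqref{eq:rank}, a job consumed in block $k$ has $kh\le t_j<(k+2)h$. It therefore belongs to the deterministic set
\[
\mathcal W=\{j:\nu(k-1)h\le j<\nu(k+2)h\}.
\]
Every $j\in\mathcal W$ satisfies $(k-2)h\le s_j\le n_j<(k+3)h<N$. Let $j_0=\min\mathcal W$, $\vartheta=\vartheta_{j_0}$ and $\Omega_k=\sum_{l=k-2}^{k+2}\omega_l$. By \eqref{eq:distance}, all the points $\vartheta_j$ and $\theta_{n_j}$ with $j\in\mathcal W$ lie within $2\gamma h\Omega_k$ of one another.

Call $\cI$ an \emph{order interval} if it is a closed interval of $\mathbb R\times\mathbb Z$ in the lexicographic order, with endpoints whose first coordinates satisfy $kh\le t\le t'<(k+2)h$. The jobs consumed at iterations $kh,\dots,m-1$ are exactly those with $(t_j,j)$ in some order interval. Thus \eqref{eq:onpolicy} with $\theta=\vartheta$ gives
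\begin{equation}\label{eq:interval}
\cE_k\le C\gamma h\,\Omega_k+\frac1{\nu h}\sup_\cI\Bigl\|\sum_{j\in\mathcal W}X(\vartheta,\zeta_j)\mathbf 1\{(t_j,j)\in\cI\}\Bigr\| .
\end{equation}

\noindent\emph{Step 4: coupling with a frozen policy.}
Let $\mathsf P_\theta^+$ be the joint law of content and latency for a job launched at $\theta$. The latency kernel does not depend on $\theta$. Pinsker's inequality and Lemma~\ref{lem:known}(c) therefore give
\[
\mathrm{TV}(\mathsf P_{\vartheta_j}^+,\mathsf P_\vartheta^+)\le\tfrac12\sqrt{BGTL}\,\norm{\vartheta_j-\vartheta}.
\]
For $j\in\mathcal W$ in increasing order, construct $(\widetilde\zeta_j,\widetilde\ell_j)$ from $(\zeta_j,\ell_j)$ by a maximal coupling of these two laws. Use fresh auxiliary randomness for each $j$, and add it to the filtration from index $j+1$ onward.

Given the past, each new pair has law $\mathsf P_\vartheta^+$, and $\vartheta$ is $\cG_{j_0}$-measurable. So the new pairs are i.i.d.\ given $\cG_{j_0}$. The number of indices at which the old and new pairs differ is the sum of the total variation distances plus a martingale sum $D_k$, with $\E D_k^2\le|\mathcal W|=3\nu h$. This number is thus at most $C\nu h\cdot\gamma h\Omega_k+|D_k|$. Since $X$ is bounded, \eqref{eq:interval} becomes
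\begin{equation}\label{eq:coupled}
\cE_k\le C\gamma h\,\Omega_k+\frac{C|D_k|}{\nu h}+\frac1{\nu h}\sup_\cI\norm{Y(\cI)},
\end{equation}
where $Y(\cI)=\sum_{j\in\mathcal W}X(\vartheta,\widetilde\zeta_j)\mathbf 1\{(j/\nu+\widetilde\ell_j,j)\in\cI\}$.

\medskip\noindent\emph{Step 5: cancellation of the length bias.}
Condition on $\cG_{j_0}$, and fix an order interval $\cI$ with endpoint times $t\le t'$. For $\ell\in[0,\tau]$, let $\#(\ell)$ be the number of integers $j$ with $(j/\nu+\ell,j)\in\cI$. All these integers belong to $\mathcal W$, and $|\#(\ell)-\nu(t'-t)|\le1$. Since the new pairs are identically distributed and $X$ has mean zero,
\[
\norm{\E Y(\cI)}
=\norm{\E\bigl[X(\vartheta,\widetilde\zeta_{j_0})\bigl(\#(\widetilde\ell_{j_0})-\nu(t'-t)\bigr)\bigr]}\le C .
\]

Let $Y^\pm$ be $Y$ with its summands multiplied by independent random signs. Symmetrization gives
\[
\E\sup_\cI\norm{Y(\cI)-\E Y(\cI)}^2\le4\,\E\sup_\cI\norm{Y^\pm(\cI)}^2 .
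\]
Condition further on the new pairs, and sort them by $(j/\nu+\widetilde\ell_j,j)$. Each $Y^\pm(\cI)$ is then a difference of two partial sums of a single martingale with $3\nu h$ bounded increments. Doob's inequality bounds the right side by $C\nu h$.

So \eqref{eq:coupled} has the form $\cE_k\le C\gamma h\Omega_k+Z_k'$ with $\E(Z_k')^2\le C/h$. Lemma~\ref{lem:block} gives $\sum_k\Omega_k^2\le25\sum_k\omega_k^2\le200Q$. Including the five excluded blocks,
\[
Q\le\frac\Delta{\gamma h}+C+Cc_0^2Q+2\sum_k(Z_k')^2 .
\]
For small enough $c_0$, the third term is absorbed. We obtain $\cR_N\le C\bigl(\frac1{\gamma N}+\frac hN+\frac1h\bigr)$, which proves (b).

The tuned rates follow by taking $\eta\asymp\min\{N^{-1/2},(M^2N)^{-1/3}\}$ in (a) and $\eta=\min\{N^{-1/2},1/(C(\tau+M))\}$ in (b).
\end{proof}

\section{From the General Bounds to the Tuned Rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
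Given $h_0\ge0$, take $h=\lceil\max\{\sqrt N,h_0\}\rceil$ and $\eta=T/(32\beta h)$. Since $\lambda\ge1$, Theorem~\ref{thm:upper} gives
\[
\cR_N=O\bigl(N^{-1/2}+h_0/N+a\tail(h/a^2)\bigr).
\]
For (i), take $h_0=\tau$, and the last term vanishes. For (ii), \eqref{eq:little} bounds the last term by $a^3M/h\le(M/h)^4$, and we take $h_0=M^{4/5}N^{1/5}$. For (iii), either use (ii) or take $h_0=(M^2\tau)^{1/3}$. The latter choice gives $h/a^2\ge h^3/M^2\ge\tau$, so the last term again vanishes. For (iv), Markov's inequality bounds the last term by $\mu/h^p$, and we take $h_0=(\mu N)^{1/(p+1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
If $\eta>c/\log^4N$, Lemma~\ref{lem:noise} gives $\cR_N=\Omega(\log^{-4}N)$ with zero delays. Otherwise we apply Theorem~\ref{thm:lower}. Since $1/(\eta N)+\eta\ge2N^{-1/2}$, it remains to choose $(M,\Phi)$ so that the hypothesis of the case holds and $\Psi_C(\eta)=\Omega(\min\{1,\Xi\})$.

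For (i), take $M=\infty$ and $\Phi(t)=\mathbf 1\{t<\tau\}$. Either $C/\eta<\tau$ and $\Psi_C(\eta)=1$, or $1/(\eta N)\ge\tau/(CN)$.

For (ii), take $\Phi\equiv1$, and use $1/(\eta N)+(\eta M)^4\ge(M/N)^{4/5}$.

For (iii), take $\Phi(t)=\mathbf 1\{t<\tau\}$. If $C/(\eta a_\eta^2)<\tau$, the argument for (ii) applies. Otherwise $\eta\le C/\tau$ or $\eta^3\le C/(M^2\tau)$, according to whether $a_\eta=1$ or $a_\eta=\eta M$. Since $M\le\tau$, both alternatives give $1/(\eta N)=\Omega((M^2\tau)^{1/3}/N)$.

For (iv), take $M=\infty$, $t_0=2C/\eta$ and $\Phi(t)=\min\{1,\mu t_0^{-p}\}\mathbf 1\{t<t_0\}$. Then $\overline\tau_p=\int_0^\infty pt^{p-1}\tail(t)\,dt\le\mu$, and
\[
\Psi_C(\eta)\ge\min\Bigl\{1,\ \frac{t_0}{2CN}+\frac\mu{t_0^p}\Bigr\}
=\Omega\Bigl(\min\bigl\{1,(\mu/N^p)^{1/(p+1)}\bigr\}\Bigr).\qedhere
\]
\end{proof}

\end{document}
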